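\documentclass[10pt]{proc}
\usepackage{amsmath, amssymb, amsthm}

\newcommand\A{\mathbf A}
\newcommand\D{\mathbf D}
\newcommand\F{\mathbf F}
\newcommand\I{\mathbf I}
\newcommand\M{\mathbf M}
\newcommand\bb{\mathbf b}
\newcommand\e{\mathbf e}
\newcommand\f{\mathbf f}
\newcommand\z{\mathbf z}
\newcommand\Fc{\mathcal F}
\newcommand\Ss{\mathcal S}
\newcommand\Zc{\mathcal Z}
\newcommand\Rbb{\mathbb R}
\newcommand\vol{\mathrm{vol}}
\newcommand\eff{\mathrm{eff}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{On the D-efficiency of greedy saturated subsets:\\
a proof without determinant inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Fc$ be a finite set of vectors spanning $\Rbb^m$. Harman and Rosa
showed that the $m$-element subset of $\Fc$ chosen by the Galil-Kiefer
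method has $D$-efficiency at least $1/m$, and they obtained a bound of
order $1/m^2$ for their version of the Kumar-Yildirim method. We prove the
bound $1/m$ for both methods by one elementary observation: in the
coordinates in which an optimal subset is the standard basis, each selected
vector is at distance at least $1/\sqrt m$ from the span of its
predecessors. The proof needs no matrix factorization and no determinant
inequality. We also cover approximate designs and inexact selection steps,
and we discuss the sharpness of the bounds.
\end{abstract}

\section{Introduction}

Let $m \geq 2$ and let $\Fc$ be a finite set of vectors that spans
$\Rbb^m$. In the terminology of Harman and Rosa \cite{HR}, the elements of
$\Fc$ are ``regressors'' and its $m$-element subsets are ``saturated''. For
$\Ss \subseteq \Fc$, write $\F(\Ss)$ for the matrix with rows $\f'$,
$\f \in \Ss$, and put
\begin{equation*}
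 \vol(\Ss)={\det}^{1/2}\big(\F(\Ss)\F'(\Ss)\big),
 \quad \vol(\emptyset)=1.
\end{equation*}
If $\Ss$ is saturated, then $\vol(\Ss)=|\det \F(\Ss)|$.
\bigskip

The $D$-criterion assigns to $\Ss$ the value
$\phi(\Ss)=\det^{1/m}\M(\Ss)$, where $\M(\Ss)=\F'(\Ss)\F(\Ss)$ is the
information matrix. Fix a saturated subset $\Ss^*$ with the largest value
of $\phi$; it is a basis of $\Rbb^m$. The efficiency of a saturated $\Ss$
is
\begin{equation*}
 \eff(\Ss)=\frac{\phi(\Ss)}{\phi(\Ss^*)}
 =\left(\frac{\vol(\Ss)}{\vol(\Ss^*)}\right)^{2/m}.
\end{equation*}

The main guarantee of \cite{HR}, Theorem 3 there, says that the greedy
method of Galil and Kiefer \cite{GK} always achieves efficiency at least
$1/m$. The argument orthogonalizes the selected regressors, encloses $\Fc$
in a box, and compares $\Ss^*$ with the uniform design on the $2^m$
vertices of the box.\footnote{In \cite{HR} this comparison is stated in the
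Loewner order, where it can fail. For $\Fc=\Ss^*=\{(4,0)',(3,1)'\}$ it
would make $\mathrm{diag}(16,1)-\M(\Ss^*)/2$ non-negative definite, but
this matrix has determinant $-1/2$. The inequality between determinants
drawn from it is nevertheless true.} For a modification of the method of
Kumar and Yildirim \cite{KY}, Theorem 4 of \cite{HR} gives efficiency at
least
\begin{equation}\label{eq:old}
 \frac{\pi}{4m\,\Gamma(1+m/2)^{2/m}} \geq \frac{\pi}{2m^2}.
\end{equation}
That proof combines a volume estimate of Betke and Henk \cite{BH}, John's
theorem, and the duality between optimal designs and enclosing ellipsoids.
\bigskip

The Galil-Kiefer method is also studied in numerical linear algebra, where
it appears as the QR factorization with column pivoting. The analysis of
\c{C}ivril and Magdon-Ismail \cite{CM} gives efficiency at least
$(m!)^{-2/m}$. The simplest earlier proof of the bound $1/m$ that we know
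is due to Osinsky and Kozyrev (\cite{OK}, Proposition 1). They pass to the
triangular factor, divide its rows by the pivots, estimate a Frobenius
norm, and convert this estimate to one for the determinant by the AM-GM
inequality for the squared singular values. They note that Gaussian
elimination with pivoting can be handled in the same way. A related
argument, with a triangular matrix and Hadamard's inequality, was used by
Awerbuch and Kleinberg \cite{AK} in their construction of barycentric
spanners.
\bigskip

These proofs of the bound $1/m$ adapt the coordinates to the greedy subset,
and must then bound the determinant of an unknown matrix from above. We
adapt the coordinates to $\Ss^*$. The optimal volume becomes $1$, and it
remains to bound $m$ distances from below, one at a time. Bounding such
distances after a linear transformation is an idea found in the work of
Khachiyan \cite{Kh} (see also \cite{DEFM}, Section 2.1). There, however,
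the algorithm itself first transforms the data by a rounding ellipsoid, and
the optimum is still estimated by Hadamard's inequality. The purpose of
this note is to show that the transformation can be made in the proof
alone, after the method has finished, and that no determinant inequality is
then needed.

\section{Efficiency of the greedy heuristics}

Both heuristics start with $\Ss_0=\emptyset$. For $j=1,\ldots,m$ they pick
some $\f_j \in \Fc \setminus \Ss_{j-1}$ and put
$\Ss_j=\Ss_{j-1} \cup \{\f_j\}$. The output is $\Ss_m$. Ties may be
resolved arbitrarily.
\bigskip

The distance of $\f$ from the linear span of $\Ss$ will be called the
``height'' of $\f$ over $\Ss$, and denoted by $h(\f,\Ss)$. We recall two
textbook facts about it.

\begin{lemma}\label{lHeight}
For $\Ss \subseteq \Fc$ and $\f \in \Fc$,
\begin{align}
 \vol(\Ss \cup \{\f\}) &= h(\f,\Ss)\,\vol(\Ss)
   && \text{if } \f \notin \Ss, \label{eq:base}\\
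 |\f'\bb| &\leq h(\f,\Ss)\,\|\bb\|
   && \text{if } \bb \perp \Ss. \label{eq:cs}
\end{align}
\end{lemma}

\begin{proof}
Neither side of either relation changes if a linear combination of the
vectors of $\Ss$ is subtracted from $\f$. We may therefore take
$\f \perp \Ss$, so that $h(\f,\Ss)=\|\f\|$. Then \eqref{eq:base} holds
because the Gram matrix is block diagonal, and \eqref{eq:cs} is the
Cauchy-Schwarz inequality.
\end{proof}

\subsection{The Galil-Kiefer method (GKM)}

The GKM picks $\f_j$ so that $\vol(\Ss_j)$ is as large as
possible.\footnote{This is the determinant form of the rule in \cite{GK}
and \cite{HR}. The product of the $j$ largest eigenvalues of $\M(\Ss_j)$,
which they also use to state it, is just $\vol(\Ss_j)^2$, since $\F'\F$ and
$\F\F'$ have the same non-zero eigenvalues.} If $\vol(\Ss_{j-1})>0$, then
by \eqref{eq:base} this means that $\f_j$ has the greatest height over
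$\Ss_{j-1}$ of all regressors. That height is positive, because $\Fc$ spans
$\Rbb^m$, and so $\vol(\Ss_j)>0$. By induction, the GKM picks a regressor
of the greatest height at every step, and its output is a basis. This is
the content of Theorem 1 of \cite{HR}.

\begin{theorem}\label{tGK}
The output of the GKM satisfies $\eff(\Ss_m) \geq 1/m$.
\end{theorem}

\begin{proof}
Let $\bb_j$ be the component of $\f_j$ orthogonal to $\Ss_{j-1}$. Its norm
is the greatest height over $\Ss_{j-1}$, so \eqref{eq:cs} gives
$|\f'\bb_j| \leq \|\bb_j\|^2=\f_j'\bb_j$ for all $\f \in \Fc$. Thus
\begin{equation}\label{eq:key}
 \mathbf 0 \neq \bb_j \perp \Ss_{j-1}, \quad
 |\f_j'\bb_j|=\max_{\f \in \Fc}|\f'\bb_j|.
\end{equation}
From here on we use only \eqref{eq:key}.

Let $\A$ be the matrix whose columns are the vectors of $\Ss^*$. Replace
every regressor $\f$ by $\A^{-1}\f$ and every $\bb_j$ by $\A'\bb_j$. This
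preserves all products $\f'\bb_j$ and all ratios of volumes of saturated
subsets, hence also \eqref{eq:key} and $\eff(\Ss_m)$. So we may assume that
$\Ss^*$ is the standard basis $\{\e_1,\ldots,\e_m\}$. By \eqref{eq:cs} and
\eqref{eq:key},
\begin{equation*}
 h(\f_j,\Ss_{j-1}) \geq \frac{|\f_j'\bb_j|}{\|\bb_j\|}
 \geq \max_i \frac{|\e_i'\bb_j|}{\|\bb_j\|} \geq \frac{1}{\sqrt m}.
\end{equation*}
Now \eqref{eq:base} gives $\vol(\Ss_m) \geq m^{-m/2}$, while
$\vol(\Ss^*)=1$.
\end{proof}

Note that the substitution changes the heights, so the transformed sequence
need not be a run of the GKM. This is the reason for first passing to
\eqref{eq:key}, which does survive the substitution.

\subsection{The Kumar-Yildirim method (KYM)}

In the version of \cite{HR}, the KYM draws a random non-zero
$\bb_j \perp \Ss_{j-1}$ and lets $\f_j$ maximize $|\f'\bb_j|$ over
$\Fc \setminus \Ss_{j-1}$.

\begin{theorem}\label{tKY}
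For every choice of the directions $\bb_j$, the output of the KYM satisfies
$\eff(\Ss_m) \geq 1/m$.
\end{theorem}

\begin{proof}
Since $\f'\bb_j=0$ for $\f \in \Ss_{j-1}$, property \eqref{eq:key} holds by
definition. The second paragraph of the proof of Theorem \ref{tGK} applies
unchanged.
\end{proof}

Because $\pi<4$ and $\Gamma(1+m/2) \geq 1$, Theorem \ref{tKY} improves on
\eqref{eq:old} for every $m \geq 2$.\footnote{The numerical inequality
within \eqref{eq:old} says that $\Gamma(1+x) \leq x^x$ for $x=m/2$. It
holds for $x=1$ and $x=3/2$, and it passes from $x$ to $x+1$ by
$\Gamma(2+x)=(1+x)\Gamma(1+x)$.} By Stirling's formula, the gain is a
factor of order $m$. We remark that the argument of \cite{AK}, although
written for particular directions, can also be used to reach this constant.

\section{Variants and extensions}

\subsection{Approximate designs and inexact steps}

An approximate design is a probability measure $\xi$ on $\Fc$, with
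information matrix $\M(\xi)=\int \f\f'\,d\xi(\f)$. In the numerical study
of \cite{HR}, a subset $\Ss$ is assessed by $\phi(\Ss)/\phi_m^*$, where
\begin{equation*}
 \phi_m^*=m \max_\xi {\det}^{1/m}\M(\xi) \geq \phi(\Ss^*).
\end{equation*}
Our argument bounds this smaller ratio as well, and it tolerates an error
in the maximization. By \eqref{eq:key}, the next theorem applies to both
the GKM and the KYM with $\gamma=1$.

\begin{theorem}\label{tApprox}
Let $0<\gamma \leq 1$. Suppose that for each $j$ there is a non-zero
$\bb_j \perp \Ss_{j-1}$ such that $|\f_j'\bb_j| \geq \gamma|\f'\bb_j|$ for
all $\f \in \Fc$. Then $\phi(\Ss_m)/\phi_m^* \geq \gamma^2/m$.
\end{theorem}

\begin{proof}
Let $\xi$ attain the maximum in $\phi_m^*$; the matrix $\M(\xi)$ is
positive definite. Make the substitution from the proof of Theorem
\ref{tGK} with $\A=\M^{1/2}(\xi)$. It preserves the hypothesis and
multiplies $\phi(\Ss_m)$ and $\phi_m^*$ by the same factor. So we may
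assume that $\M(\xi)=\I_m$ and $\phi_m^*=m$. Then
\begin{equation*}
 (\f_j'\bb_j)^2 \geq \gamma^2\int (\f'\bb_j)^2\,d\xi(\f)
 =\gamma^2\|\bb_j\|^2.
\end{equation*}
Hence $h(\f_j,\Ss_{j-1}) \geq \gamma$ by \eqref{eq:cs}, and
$\phi(\Ss_m) \geq \gamma^2$ by \eqref{eq:base}.
\end{proof}

\subsection{Sharpness of the bounds}

The following example adapts a construction of Di Summa, Eisenbrand, Faenza
and Moldenhauer (\cite{DEFM}, Section 2.3).

\begin{example}\label{exSharp}
Fix $c \in (0,1)$ and $\Zc \subseteq \{-1,1\}^m$. For
$0<t \leq \sqrt{1-c^2}$, let $\D=\mathrm{diag}(t,t^2,\ldots,t^m)$,
$\Ss=\{\D\e_1,\ldots,\D\e_m\}$ and $\Fc=\Ss \cup c\D\Zc$.

Suppose that $\D\e_1,\ldots,\D\e_{j-1}$ have been selected. Then $\D\e_i$
has height $t^i$ for $i \geq j$, and each $c\D\z$, $\z \in \Zc$, has
squared height $c^2\sum_{i=j}^m t^{2i}<t^{2j}$. So the GKM picks $\D\e_j$,
and its output is $\Ss$.

For the KYM, let $\bb_j$ be uniform on the unit sphere of the span of
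$\e_j,\ldots,\e_m$. Almost surely $\beta=|\e_j'\bb_j|>0$. As $t \to 0$, the
quantity $t^{-j}|\f'\bb_j|$ tends to $\beta$ for $\f=\D\e_j$, and to $0$ or
$c\beta$ for each of the other regressors. So the KYM returns $\Ss$ with
probability tending to $1$.

If $\Zc$ consists of the columns of a Hadamard matrix, then
$\phi(c\D\Zc)=c^2m\,\phi(\Ss)$, and thus $\eff(\Ss) \leq 1/(c^2m)$. If
$\Zc=\{-1,1\}^m$, then the uniform design on $c\D\Zc$ has information
matrix $c^2\D^2$, and thus $\phi(\Ss)/\phi_m^* \leq 1/(c^2m)$.
\end{example}

Letting $c \to 1$, we see that the constant in Theorems \ref{tGK} and
\ref{tKY} is the best possible whenever a Hadamard matrix of order $m$
exists. The constant in Theorem \ref{tApprox} with $\gamma=1$ is the best
possible for every $m$.

\section{Discussion}

The resemblance between the GKM and the KYM observed in \cite{HR} has an
exact form in \eqref{eq:key}: each run of the GKM is a run of the KYM for
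suitable directions. Since \eqref{eq:key} does not depend on the
coordinates, both efficiency bounds reduce to the fact that a unit vector
in $\Rbb^m$ has a coordinate of absolute value at least $1/\sqrt m$.
\bigskip

The short proofs in \cite{AK} and \cite{OK} reduce the problem to
Hadamard's bound, $\vol(\Zc) \leq m^{m/2}$ for an $m$-element set
$\Zc \subset [-1,1]^m$, and then appeal to a determinant inequality. Here
that last stage is absent, and Hadamard's bound comes out as a special
case: apply Theorem \ref{tKY} to $\Fc=\{\e_1,\ldots,\e_m\} \cup \Zc$ with
$\f_j=\bb_j=\e_j$. The argument is, on the other hand, specific to
saturated subsets, because linear maps need not preserve the ratios of
volumes of smaller subsets.

\end{document}
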